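\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Large-noise asymptotics for optimal control of linear SPDEs\\ with nonlocal multiplicative noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the controlled stochastic partial differential equation
\[
dx=(Ax+a(u)x+b(u))\,dt+[\kappa\ip{\sigma(u)}{x}+g(u)]\,dM,\qquad x(0)=x_0,
\]
on $[0,T]$, with a cost that is linear in the state. The operator $A$ is coercive, the other coefficients are bounded, and all are deterministic and independent of time. The noise $M$ is a Wiener process with injective nuclear covariance $\Q$. The cost of a deterministic control does not depend on $\kappa$. We ask how much can be saved by using adapted controls, and call this amount $\Gamma(\kappa)$.

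Assume that $\ip{\sigma(\cdot)}{x_0}\not\equiv0$, exclude an explicit degenerate case in which $\Gamma=0$, and let $\kappa\to\infty$. If $\sigma$ takes two linearly independent values, then $\log\Gamma(\kappa)$ is of order $\kappa^2$. If its values are multiples of a longest one, $\sigma_0\in\Dom(A^*)$, which is not an eigenvector of $A^*$, then $\log\Gamma(\kappa)\sim\kappa T\sqrt{D/\pi}$. Here $D$ is the area of the parallelogram spanned by $\Q^{1/2}\sigma_0$ and $\Q^{1/2}A^*\sigma_0$. If in addition $A^*\sigma_0\in\Dom(A^*)$ and the cost satisfies a transversality condition, we determine $\Gamma(\kappa)$ up to a bounded factor.
\end{abstract}

\section{Introduction}

Let $K$ be a separable Hilbert space and $M$ a $\Q$-Wiener process in $K$. This paper concerns the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\left\{\begin{array}{l}
dx(t)=\big(Ax(t)+a(u(t))x(t)+b(u(t))\big)\,dt\\[2pt]
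\hspace{2cm}+\big[\kappa\ip{\sigma(u(t))}{x(t)}+g(u(t))\big]\,dM(t),\quad 0\le t\le T,\\[2pt]
x(0)=x_0\in K,
\end{array}\right.
\end{equation}
where the control $u(\cdot)$ is chosen to minimize
\begin{equation}\label{cost}
J(u(\cdot))=\E\Big[\int_0^T\ip{\ell(u(t))}{x(t)}\,dt+\ip{G}{x(T)}\Big].
\end{equation}
Al-Hussein \cite{AlH} proved a global maximum principle for this problem, with random coefficients and martingale noise, following earlier work of Zhou \cite{Zhou}. We take the coefficients deterministic and independent of time, and we insert a parameter $\kappa$ for the strength of the multiplicative noise.

Under a deterministic control the cost depends only on the mean of the state, which the noise does not affect. An adapted control can react to the noise and profit from it. \emph{How large is this profit $\Gamma(\kappa)$ when $\kappa$ is large?}

Mean-square estimates, such as those of \cite[Section~5]{AlH}, give $\Gamma(\kappa)\le e^{C\kappa^2}$. Suppose that $\ip{\sigma(\cdot)}{x_0}\not\equiv0$ and that the problem is not degenerate in the sense of Definition~\ref{deg}. We show that the order $\kappa^2$ in the exponent is correct exactly when $\sigma$ takes two linearly independent values. Our main result concerns the opposite case, where the values of $\sigma$ are multiples of a longest one, $\sigma_0$. If $\sigma_0\in\Dom((A^*)^2)$ is not an eigenvector of $A^*$ and the transversality condition (\ref{trans}) holds, then, up to a bounded factor,
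\begin{equation}\label{law}
\Gamma(\kappa)\asymp\kappa^{-4DT/(\pi q)}\exp\big(\kappa T\sqrt{D/\pi}\,\big),
\end{equation}
where
\begin{equation}\label{qD}
q=\ip{\Q\sigma_0}{\sigma_0},\qquad
D=\big(q\ip{\Q A^*\sigma_0}{A^*\sigma_0}-\ip{\Q\sigma_0}{A^*\sigma_0}^2\big)^{1/2}.
\end{equation}
The exponential rate is the same without transversality, and for it $\sigma_0\in\Dom(A^*)$ is enough smoothness.

This law comes from two special features of the model. The noise coefficient sees the state through one linear functional, and the cost is governed by first moments. Here is a heuristic account, which the proofs do not use. The noise alone conserves $\E|\ip{\sigma_0}{x}|$, but it creates first moment in the other directions at a rate of order $\kappa^2$. The operator $A$ feeds this back into $\ip{\sigma_0}{x}$ at a rate of order one. The growth rate is the geometric mean of these two rates. Each transfer has a delay of order $\kappa^{-2}\log\kappa$, and the delays produce the power of $\kappa$ in (\ref{law}).

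The growth of SPDEs with the noise level was studied under the name of noise excitation by Khoshnevisan and Kim \cite{KK1,KK2} and by Foondun and Joseph \cite{FJ}. These papers treat second moments. For intermittent heat equations they find growth at least like $e^{c\kappa^2}$, while $e^{c\kappa}$ appears in \cite{KK2} for wave equations. In the setting of (\ref{law}) the second moment still grows like $e^{c\kappa^2}$ (Remark~\ref{second}), so it cannot detect our rate. In finite dimensions, moment Lyapunov exponents are principal eigenvalues by Arnold, Oeljeklaus and Pardoux \cite{AOP}, and almost sure exponents under large noise are studied in \cite{PW,AEW}. The spikes of scalar equations under strong noise are described in \cite{BB,BCCNP}. We use the eigenvalue approach of \cite{AOP}, together with the idea of an invariant norm for random matrix products, for which see Protasov \cite{Pro}.

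What is new, to our knowledge, is the two-term large-noise expansion of the first-moment exponent, its validity in infinite dimensions, and the resulting two-sided estimate of an optimal cost. We do not determine the exact rate when $\sigma_0\notin\Dom(A^*)$.

Section~\ref{s2} fixes notation and Section~\ref{s3} sets out the problem. In Section~\ref{s4} we analyse an eigenvalue problem in the plane. The main results are stated and proved in Section~\ref{s5}.

\section{Basic definitions and notation}\label{s2}

We work on a filtered probability space $(\Omega,\F,\{\F_t\},\mathbb P)$ satisfying the usual conditions. The space $K$ is real, with norm $|\cdot|$, and $(V,K,V')$ is a Gelfand triple. The operator $\Q$ is symmetric and nuclear, and $\ip{\Q h}{h}>0$ for $h\ne0$. The process $M$ is a $\Q$-Wiener process with respect to $\{\F_t\}$. It need not generate the filtration.

The letters $C$ and $c$ denote positive constants that may depend on the data, but not on $\kappa$, the control or the time. We write $f_1\asymp f_2$ for $cf_2\le f_1\le Cf_2$. All estimates involving $\kappa$ are asserted for sufficiently large $\kappa$. Differential inequalities for continuous functions are meant in the sense of distributions.

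We shall apply It\^o's formula to norms. Let $dZ=\Theta\,dt+\rho\,dW$ in $\R^d$, where $W$ is a standard Brownian motion, $\Theta$ and the initial value are square integrable, and $\rho$ is real with $|\rho|\le\mathrm{const}\cdot|Z|$. If $N$ is a norm that is smooth off the origin, then
\begin{equation}\label{ito}
\frac{d}{dt}\E N(Z)=\E\Big[1_{\{Z\ne0\}}\Big(\nabla N(Z)\cdot\Theta+\tfrac12\rho^2\Delta N(Z)\Big)\Big].
\end{equation}
To see this, apply It\^o's formula to $N_\eps=\eps\chi(N/\eps)$, where $\chi$ is smooth, vanishes near $0$, and satisfies $\chi(r)=r$ for $r\ge1$. As $\eps\to0$, the gradients converge boundedly to $1_{\{z\neq0\}}\nabla N$, and $|z|^2\Delta N_\eps$ converges uniformly.

\section{Statement of the control problem}\label{s3}

Let $U$ be a nonempty subset of a separable Hilbert space. An \emph{admissible control} is a predictable process with values in $U$. Our standing assumptions are the following.

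\medskip
\noindent(i) $A\in L(V,V')$, and there are $\alpha,\lambda_0>0$ such that $2\ip{Ay}{y}+\alpha|y|_V^2\le\lambda_0|y|^2$ for all $y\in V$.

\noindent(ii) The maps $a:U\to\R$ and $b,\sigma,\ell:U\to K$ are bounded and Borel. The map $v\mapsto g(v)\Q^{1/2}$ is bounded and Borel with values in the Hilbert--Schmidt operators. The vectors $x_0,G\in K$ are fixed.
\medskip

By (i), $A$ generates a $C_0$-semigroup $S(t)$ on $K$. We write $A^*$ for the generator of $S^*(t)$. For each admissible control, (\ref{spde}) has a unique variational solution $x^u$. It is also a weak and a mild solution, and It\^o's formula holds for $|x^u|^2$; see \cite{KR,DZ}.

If $u$ is deterministic, then $\bar x=\E x^u$ solves $\bar x'=(A+a(u))\bar x+b(u)$. Hence $J(u)$ does not depend on $\kappa$, and $|J(u)|\le C$. The \emph{gain} is
\[
\Gamma(\kappa)=\inf_{u\ \mathrm{deterministic}}J(u)-\inf_{u\ \mathrm{admissible}}J(u)\ \ge0 .
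\]

\begin{defn}\label{deg}
The problem is \emph{degenerate} if $a$ and $\ell$ are both constant on $U$, or if $G\in\Dom(A^*)$ and $A^*G+a(v)G+\ell(v)=0$ for all $v\in U$.
\end{defn}

To interpret this condition, put
\[
y_v(\tau)=e^{a(v)\tau}S^*(\tau)G+\int_0^\tau e^{a(v)r}S^*(r)\ell(v)\,dr .
\]
This function solves $y'=A^*y+a(v)y+\ell(v)$, $y(0)=G$, which is the adjoint equation of \cite{AlH} for the constant control $v$, with time reversed. In a degenerate problem $y_v$ does not depend on $v$.

Conversely, suppose that $y_v=y$ for all $v$ on some interval $[0,\tau_0]$ with $\tau_0>0$. Then $a(v)y(\tau)+\ell(v)$ does not depend on $v$ there. If $a$ is constant, so is $\ell$. Otherwise $y$ is constant, so $G$ is a stationary solution. In both cases the problem is degenerate. Thus, in a problem that is not degenerate,
\begin{equation}\label{nd}
\text{there are arbitrarily small $\tau>0$ with $y_{v_1}(\tau)\ne y_{v_2}(\tau)$ for some $v_1,v_2\in U$.}
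\end{equation}

The next two assumptions are imposed only where stated.

\medskip
\noindent(iii) $\ip{\sigma(v_0)}{x_0}\ne0$ for some $v_0\in U$.

\noindent(iv) There is $u_0\in U$ such that $\sigma(v)=s(v)\sigma_0$ for all $v\in U$, where $\sigma_0=\sigma(u_0)\neq0$ and $|s(v)|\le1$. The vector $\sigma_0$ belongs to $\Dom(A^*)$ and is not an eigenvector of $A^*$.
\medskip

Under (iv), the numbers $q$ and $D$ in (\ref{qD}) are positive, because $\Q$ is injective.

\section{An eigenvalue problem in the plane}\label{s4}

For $0<\delta<1$ consider the operator
\[
\mathcal L=\tfrac12\xi^2(\partial_\xi^2+\partial_\eta^2)+\delta\eta\,\partial_\xi ,\qquad(\xi,\eta)\in\R^2 .
\]

\begin{thm}\label{plane}
For each $\delta\in(0,1)$ there are $\lambda>0$ and a norm $\Phi$ on $\R^2$, smooth off the origin, such that $\mathcal L\Phi=\lambda\Phi$ there and $\Phi(0,1)=1$. Put $\beta=\Phi(1,0)$. As $\delta\to0$,
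\begin{equation}\label{lam}
\lambda=\sqrt{\frac\delta\pi}-\frac2\pi\,\delta\log\frac1\delta+O(\delta),\qquad \beta\sim\frac1{\sqrt{\pi\delta}},
\end{equation}
and, uniformly in $(\xi,\eta)$,
\begin{equation}\label{shape}
\Phi(\xi,\eta)=(1+o(1))\,(\beta|\xi|+|\eta|).
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: existence.} Let $Z^z$ be the solution, started at $z$, of
\[
d\xi=\delta\eta\,dt+\xi\,dW_1,\qquad d\eta=\xi\,dW_2 .
\]
It is linear in $z$, and $\E|Z^z(t)|^2\le e^{3t}|z|^2$. Put $P_tN(z)=\E N(Z^z(t))$ and $\mathcal RN=\int_0^\infty e^{-2t}P_tN\,dt$. The map $\mathcal R$ sends nonzero seminorms to nonzero seminorms, and it is continuous for uniform convergence on the unit circle. The seminorms with $N(1,0)+N(0,1)=1$ form a compact convex set. Schauder's theorem, applied to $\mathcal R$ followed by normalization, gives a nonzero seminorm $\Phi$ and a number $\vartheta>0$ with $\mathcal R\Phi=\vartheta\Phi$.

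It follows that $\vartheta e^{-2t}P_t\Phi=\int_t^\infty e^{-2r}P_r\Phi\,dr$, so $P_t\Phi=e^{\lambda t}\Phi$ with $\lambda=2-1/\vartheta$. Mollifying $\Phi$ and passing to the limit in Kolmogorov's backward equation, we obtain $\mathcal L\Phi=\lambda\Phi$ in the sense of distributions.

Write $\mathcal L=\frac12\mathsf X_1^2+\frac12\mathsf X_2^2+\mathsf X_0$, where $\mathsf X_1=\xi\partial_\xi$, $\mathsf X_2=\xi\partial_\eta$ and $\mathsf X_0=\delta\eta\partial_\xi-\frac12\mathsf X_1$. By H\"ormander's theorem \cite{Hor}, $\mathcal L-\lambda$ is hypoelliptic on any open set where these fields and their brackets span $\R^2$. For $\xi\neq0$ the fields $\mathsf X_1$ and $\mathsf X_2$ span. For $\xi=0$ we have $\mathsf X_0=\delta\eta\partial_\xi$ and $[\mathsf X_0,\mathsf X_2]=\delta\eta\partial_\eta$. So $\Phi$ is smooth off the origin. It therefore cannot be the modulus of a linear form, and hence it is a norm. We rescale it so that $\Phi(0,1)=1$.

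\emph{Step 2: an integral identity.} Let $f(r)=\Phi(r,1)$. This function is convex, and
\[
f(0)=1,\qquad \big|f(r)-\beta|r|\big|\le1,\qquad |f'|\le\beta,\qquad f'(\pm\infty)=\pm\beta .
\]
The eigenvalue equation becomes
\[
w(r):=\tfrac12r^2(1+r^2)f''(r)=\lambda f(r)-\delta f'(r).
\]
Since $w\ge0$, we have $\lambda>0$. Taking $r=0$ gives $f'(0)=\lambda/\delta\le\beta$.

The function $f-rf'=\Phi_\eta(r,1)$ equals $1$ at $r=0$ and has derivative $-rf''$. Its limits at $\pm\infty$ are $\Phi_\eta(\pm1,0)$, and these sum to zero because $\Phi$ is even. Hence $\int_\R|r|f''\,dr=2$, that is,
\begin{equation}\label{id}
\int_\R\frac{w(r)}{|r|(1+r^2)}\,dr=1 .
\end{equation}
If $\beta\ge2$, then for $r\le-1$ we have $f(r)\ge\beta|r|/2\ge f(0)$. So $f'(r)\le0$ and $w(r)\ge\lambda\beta|r|/2$ there, and (\ref{id}) gives $\lambda\beta\le8/\pi$. If $\beta<2$, then $\lambda\beta\le\delta\beta^2\le4$. In both cases
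\begin{equation}\label{apriori}
\lambda\beta\le4,\qquad\lambda\le\sqrt{\delta\lambda\beta}\le2\sqrt\delta .
\end{equation}

\emph{Step 3: a first relation between $\lambda$ and $\beta$.} Put
\[
L=\int_\delta^\infty\frac{dr}{r(1+r^2)}=\log\frac1\delta+O(1).
\]
We have $w(0)=0$ and $w'=\lambda f'-\delta f''\le\lambda\beta$, so $w(r)\le\lambda\beta r$ for $r>0$. We also have $f''\le\lambda\beta/\delta$ for $r>0$. Indeed, $w$ and the increasing function $\lambda\beta r^2(1+r^2)/(2\delta)$ agree at $0$, and $w'<0$ wherever $w$ is the larger of the two.

Use the second bound on $(0,\delta)$ and the first on $(\delta,\infty)$. This gives
\[
\beta-f'(0)\le\lambda\beta(1+2L),\qquad f'(r)-f'(0)\le\lambda\beta\big(1+2\log(r/\delta)\big)\quad(r\ge\delta).
\]
Since $w=\lambda(f-1)-\delta(f'-f'(0))$, it follows that
\[
w(r)\ge\lambda f'(0)\,r-\delta\lambda\beta\big(1+2\log(r/\delta)\big)\qquad(r\ge\delta).
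\]
Therefore $\beta-f'(0)\ge\int_\delta^\infty f''\,dr\ge2\lambda f'(0)L-6\lambda\beta$. By (\ref{apriori}), $\lambda^2L^2=O(\sqrt\delta)$. The two bounds on $\beta-f'(0)$ thus yield
\begin{equation}\label{rel1}
\frac{\lambda}{\delta\beta}=\frac{f'(0)}\beta=1-2\lambda L+O(\sqrt\delta).
\end{equation}
In particular $\delta\beta\le2\lambda$ for small $\delta$.

\emph{Step 4: a second relation.} We now have $w\le\lambda(1+\beta|r|)+\delta\beta\le3\lambda+4|r|$. For $|r|\ge\delta$ we have $\lambda\le2|r|^{1/2}$, and so $f''(r)\le20|r|^{-3/2}$. For $0<|r|\le\delta$ we have $2\beta\le8|r|^{-1/2}$. Consequently, for all $r\ne0$,
\begin{equation}\label{near}
0\le\beta-\operatorname{sgn}(r)f'(r)\le40|r|^{-1/2},\qquad
0\le1+\beta|r|-f(r)\le80|r|^{1/2},
\end{equation}
where the second estimate is the integral of the first. Hence
\[
w(r)+w(-r)=2\lambda(1+\beta r)+O(\lambda r^{1/2}+\delta r^{-1/2})\qquad(r>0).
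\]
Insert this in (\ref{id}) for $|r|\ge\delta$. The remaining part of the integral is $\frac12\int_{-\delta}^\delta|r|f''\,dr\le\delta\beta\le2\lambda$. We obtain
\begin{equation}\label{rel2}
\pi\lambda\beta=1-2\lambda L+O(\sqrt\delta).
\end{equation}

The product of (\ref{rel1}) and (\ref{rel2}) gives $\lambda=\sqrt{\delta/\pi}\,(1-2\lambda L+O(\sqrt\delta))$, and their quotient gives $\pi\delta\beta^2\to1$. This proves (\ref{lam}). Finally, $80|r|^{1/2}\le40\beta^{-1/2}(1+\beta|r|)$, so (\ref{near}) implies (\ref{shape}).
\end{proof}

\section{Main results}\label{s5}

\begin{thm}\label{main}
Suppose (i)--(iv), and let $q$ and $D$ be as in (\ref{qD}).

\noindent{\rm(a)} If the problem is not degenerate, then
\[
\lim_{\kappa\to\infty}\frac1\kappa\log\Gamma(\kappa)=T\sqrt{D/\pi}.
\]
{\rm(b)} If $A^*\sigma_0\in\Dom(A^*)$, then for each fixed $t\in(0,T]$,
\[
\E|x^{u_0}(t)|\asymp\sup_u\E|x^u(t)|\asymp\kappa^{1-4Dt/(\pi q)}\,e^{\kappa t\sqrt{D/\pi}} .
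\]
{\rm(c)} If $A^*\sigma_0\in\Dom(A^*)$ and there are $v_1,v_2\in U$ with
\begin{equation}\label{trans}
\ell(v_1)-\ell(v_2)+(a(v_1)-a(v_2))\,G\notin\R\sigma_0,
\end{equation}
then
\[
\Gamma(\kappa)\asymp\kappa^{-4DT/(\pi q)}\,e^{\kappa T\sqrt{D/\pi}} .
\]
\end{thm}

For example, let $A$ be the Dirichlet Laplacian on $(0,\pi)$, with normalized eigenfunctions $e_k$, and let $\Q e_k=k^{-2}e_k$. Take $U=\{-1,1\}$, $a(v)=v$, $\ell=0$, $\sigma\equiv e_1+2e_2$ and $x_0=G=e_1$. Then $q=2$ and $D=3$, so $\Gamma(\kappa)\asymp\kappa^{-6T/\pi}e^{\kappa T\sqrt{3/\pi}}$ for any $b$ and $g$ as in (ii).

The second theorem describes what can happen without (iv).

\begin{thm}\label{other}
Suppose (i)--(ii).

\noindent{\rm(a)} If the problem is degenerate, then $\Gamma(\kappa)=0$ for all $\kappa$.

\noindent{\rm(b)} If $\sigma(U)\subset\R\sigma_0$ for some nonzero $\sigma_0\in K$, then $\log(1+\Gamma(\kappa))=o(\kappa^2)$. If moreover $\sigma_0$ is an eigenvector of $A^*$, then $\Gamma(\kappa)=O(\kappa^3)$.

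\noindent{\rm(c)} If $\sigma$ takes two linearly independent values, (iii) holds and the problem is not degenerate, then $\log\Gamma(\kappa)\asymp\kappa^2$.
\end{thm}

The proofs rest on five lemmas. The first three use only (i)--(ii), and reduce the problem to the equation with $b=g=0$. A \emph{homogeneous solution from $t_0$} is a solution on $[t_0,T]$ of
\[
dX=(A+a(u))X\,dt+\kappa\ip{\sigma(u)}{X}\,dM ,
\]
where $u$ is admissible and $X(t_0)$ is square integrable and $\F_{t_0}$-measurable. It may be defined on an enlarged probability space. We always write $n(t)=\E|X(t)|$.

\begin{lem}\label{basic}
Every homogeneous solution from $t_0$ satisfies
\begin{gather}
\E\big[|X(t)|^2\mid\F_{t_0}\big]\le e^{C\kappa^2(t-t_0)}|X(t_0)|^2,\label{ms}\\
n'\le Cn+C\kappa^2\,\E|\ip{\sigma(u)}{X}| .\label{nprime}
\end{gather}
Suppose that $\sigma(u(\cdot))$ stays in a fixed finite-dimensional subspace, with orthogonal projection $P$. Let $Y$ solve $dY=\kappa\ip{\sigma(u)}{Y}\,dM$ with $Y(t_0)=X(t_0)$. There are numbers $\eps=\eps(\kappa,P)\ge\kappa^{-2}$, tending to $0$ as $\kappa\to\infty$, such that for $t_0\le t\le t_0+2\kappa^{-2}$,
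\begin{equation}\label{step}
\E|P(X-Y)(t)|\le\eps\,n(t_0),\qquad n(t)\le(1+C\eps)\,n(t_0)+C\,\E|PX(t_0)| .
\end{equation}
\end{lem}

\begin{proof}
By (i), the drift of $|X|^2$ is at most $C|X|^2+\kappa^2\ip{\sigma(u)}{X}^2\operatorname{tr}\Q$. This gives (\ref{ms}). For (\ref{nprime}), apply It\^o's formula to the concave function $(\,\cdot+r)^{1/2}$ of $|X|^2$, use $|\ip{\sigma(u)}{X}|\le C|X|$, and let $r\downarrow0$.

Since $P$ has finite rank and $S^*$ is strongly continuous,
\[
\omega_\kappa:=\sup_{r\le2\kappa^{-2}}\|P(S(r)-I)\|\to0 .
\]
Let $e(t)=\E[|P(X-Y)(t)|^2\mid\F_{t_0}]$. The mild form of the equation and (\ref{ms}) give
\[
e(t)\le C(\omega_\kappa^2+\kappa^{-4})|X(t_0)|^2+C\kappa^2\int_{t_0}^te(r)\,dr .
\]
The inequalities of Gronwall and Jensen give the first part of (\ref{step}). The process $PY$ solves a closed linear equation, so $\E|PY(t)|\le C\,\E|PX(t_0)|$. The second part now follows from (\ref{nprime}).
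\end{proof}

\begin{lem}\label{upper}
Let $\Pi\ge1$ be a nondecreasing function such that $n(t)\le\Pi(t-t_0)\,n(t_0)$ for all homogeneous solutions and all $t_0$. Put $\bar\Pi(t)=\Pi(t)+\kappa\int_0^t\Pi(r)\,dr$. Then
\[
\sup_u\E|x^u(t)|\le C\,\bar\Pi(t),\qquad\Gamma(\kappa)\le2\sup_u|J(u)|\le C\int_0^T\bar\Pi(t)\,dt .
\]
\end{lem}

\begin{proof}
Fix the process $u$ and put $r_j=j\kappa^{-2}$. By linearity, $x^u=X+\sum_{j\ge1}x_j$. Here $X$ is the homogeneous solution with $X(0)=x_0$, and $x_j$ solves (\ref{spde}) with zero initial value and with $b$ and $g$ switched off outside $(r_{j-1},r_j]$. The mean-square estimate gives $\E|x_j(t)|^2\le C\kappa^{-2}$ for $t\le r_j$. After $r_j$, the process $x_j$ is a homogeneous solution. Hence
\[
\E|x^u(t)|\le\Pi(t)|x_0|+\frac C\kappa+\frac C\kappa\sum_{0<r_j\le t}\Pi(t-r_j)\le C\,\bar\Pi(t).
\]
The bound on $J$ follows from (\ref{cost}) and the formula
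\[
\E x^u(T)=S(T)x_0+\E\int_0^TS(T-t)\big(a(u)x^u+b(u)\big)\,dt .\qedhere
\]
\end{proof}

\begin{lem}\label{lower}
Fix $v_0\in U$ with $\ip{\sigma(v_0)}{x_0}\ne0$. Let $t_1\in[\kappa^{-2},2\kappa^{-2}]$, and let $\bar u$ be a deterministic control equal to $v_0$ on $[0,t_1]$. There is a process $\tilde x$ with the same law as $x^{\bar u}$ such that $X=x^{\bar u}-\tilde x$ is a homogeneous solution from $t_1$, with control $\bar u$, and
\begin{equation}\label{start}
\E|X(t_1)|^2\le C,\qquad\E|\ip{\sigma(v_0)}{X(t_1)}|\ge c .
\end{equation}
Moreover, for $v_1,v_2\in U$ and $0<\tau\le T-t_1$,
\begin{equation}\label{switch}
\Gamma(\kappa)\ge\tfrac14\,\E|\ip{y_{v_1}(\tau)-y_{v_2}(\tau)}{X(T-\tau)}|-C .
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde x$ be the solution driven by a Wiener process that is an independent copy of $M$ on $[0,t_1]$ and has the same increments as $M$ afterwards. After $t_1$ the terms $b$ and $g$ cancel in the difference. The first bound in (\ref{start}) is the mean-square estimate.

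Up to time $t_1$, the terms $b$ and $g$ change the solution by $O(1/\kappa)$ in $L^2$. By (\ref{step}), therefore,
\[
\ip{\sigma(v_0)}{x^{\bar u}(t_1)}=\ip{\sigma(v_0)}{x_0}\exp\big(\mathcal N-\tfrac12\operatorname{Var}\mathcal N\big)+o(1)\quad\text{in }L^1,
\]
where $\mathcal N=\kappa\ip{\sigma(v_0)}{M(t_1)}$ is Gaussian with $\operatorname{Var}\mathcal N\asymp1$. Since $\tilde x(t_1)$ is an independent copy of $x^{\bar u}(t_1)$, the second bound follows.

Suppose that $\bar u$ is used until $T-\tau$ and the constant $v_i$ afterwards. The expected remaining cost, given $\F_{T-\tau}$, is
\[
c_i=\ip{y_{v_i}(\tau)}{x^{\bar u}(T-\tau)}+\int_0^\tau\ip{y_{v_i}(r)}{b(v_i)}\,dr .
\]
Choosing at time $T-\tau$ the index with the smaller $c_i$ defines an admissible control. Its cost is the average of the costs of the two deterministic controls, minus $\frac12\E|c_1-c_2|$. Deterministic controls have bounded costs, and $\E|\ip hX|\le2\E|\ip h{x^{\bar u}}|$ for every $h\in K$. This proves (\ref{switch}).
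\end{proof}

For the next two lemmas assume (i), (ii) and (iv). Put
\[
\mu=D/q,\qquad\nu=\ip{\Q\sigma_0}{A^*\sigma_0}/q,\qquad\zeta=(A^*\sigma_0-\nu\sigma_0)/\mu .
\]
Then $\zeta$ belongs to the set
\[
\mathcal H=\{k\in K:\ \ip{\Q k}{\sigma_0}=0,\ \ip{\Q k}{k}=q\}.
\]
Since $\sigma_0\in\Dom(A^*)$, the set $\mathcal H\cap\Dom(A^*)$ is dense in $\mathcal H$. We can therefore choose $\zeta_\kappa\in\mathcal H\cap\Dom(A^*)$ with
\[
R:=1+\kappa|\zeta-\zeta_\kappa|+|A^*\zeta_\kappa|=o(\kappa).
\]
If $A^*\sigma_0\in\Dom(A^*)$, we take $\zeta_\kappa=\zeta$, and then $R$ is constant.

Apply Theorem~\ref{plane} with $\delta=\mu/(\kappa^2q)$, and put $\Lambda=\kappa^2q\lambda$. Then
\begin{equation}\label{Lam}
\Lambda=\kappa\sqrt{D/\pi}-\frac{4D}{\pi q}\log\kappa+O(1),\qquad\beta\asymp\kappa .
\end{equation}
For a homogeneous solution $X$ we write
\[
\xi=\ip{\sigma_0}{X},\qquad\eta=\ip{\zeta_\kappa}{X},\qquad\varphi=\E\,\Phi(\xi,\eta)\asymp\kappa\,\E|\xi|+\E|\eta| .
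\]

\begin{lem}\label{growth}
Every homogeneous solution from $t_0$ satisfies
\begin{equation}\label{up}
n(t)\le C\kappa\,e^{(\Lambda+CR)(t-t_0)}\,n(t_0).
\end{equation}
If $u\equiv u_0$ and $0<n(t_0)\le\varphi(t_0)$, then on $[t_0,T]$
\begin{equation}\label{cone}
n\le C\varphi,\qquad|\varphi'-\Lambda\varphi|\le CR\,\varphi .
\end{equation}
\end{lem}

\begin{proof}
The pair $(W_1,W_2)=q^{-1/2}(\ip{\sigma_0}{M},\ip{\zeta_\kappa}{M})$ is a standard planar Brownian motion, and
\begin{align*}
d\xi&=\big(\mu\eta+(\nu+a(u))\xi+\mu\ip{\zeta-\zeta_\kappa}{X}\big)\,dt+\kappa\sqrt q\,s(u)\,\xi\,dW_1,\\
d\eta&=\big(a(u)\eta+\ip{A^*\zeta_\kappa}{X}\big)\,dt+\kappa\sqrt q\,s(u)\,\xi\,dW_2 .
\end{align*}
By the choice of $\delta$, we have $\frac12\kappa^2q\,\xi^2\Delta\Phi+\mu\eta\,\Phi_\xi=\Lambda\Phi$. Since $\Phi$ is a norm, $\Delta\Phi\ge0$, $|\Phi_\xi|\le\beta$ and $|\Phi_\eta|\le1$. As $s^2\le1$, (\ref{ito}) and (\ref{nprime}) give a constant $C_1$ with
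\begin{equation}\label{sys}
\varphi'-\Lambda\varphi\le C_1(\varphi+Rn),\qquad n'\le C_1(n+\kappa\varphi).
\end{equation}
When $u\equiv u_0$, the first inequality holds with $|\varphi'-\Lambda\varphi|$ on the left.

Let $\gamma=C_1R/\Lambda$, which tends to $0$. By (\ref{sys}),
\[
(\varphi+\gamma n)'\le(\Lambda+C_1+C_1\kappa\gamma)(\varphi+\gamma n).
\]
Hence $\varphi(t)\le C\kappa\,e^{(\Lambda+CR)(t-t_0)}n(t_0)$. Inserting this in the inequality for $n'$ and using $\Lambda\asymp\kappa$, we get (\ref{up}).

Now let $u\equiv u_0$. Fix $C_2\ge1$ with $C_2\Lambda\ge2C_1\kappa$ for all large $\kappa$. Since $R=o(\kappa)$,
\begin{align*}
(C_2\varphi-n)'&\ge(C_2\Lambda-C_1C_2-C_1\kappa)\,\varphi-C_1(C_2R+1)\,n\\
&\ge C_1(C_2R+1)(C_2\varphi-n).
\end{align*}
So $C_2\varphi-n$ stays nonnegative, and (\ref{cone}) follows.
\end{proof}

We next show that this growth is seen in every direction of $K$.

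\begin{lem}\label{dir}
Let $u\equiv u_0$, $0<n(t_0)\le\varphi(t_0)$ and $t_0+2\kappa^{-1/2}\le t\le T$. Then $\E|\xi(t)|\ge c\,\varphi(t)/\kappa$. If $h_\kappa\to h$ in $K$ and $h\notin\R\sigma_0$, then there is $c_h>0$ such that, for large $\kappa$,
\[
\E|\ip{h_\kappa}{X(t)}|\ge c_h\,\varphi(t).
\]
\end{lem}

\begin{proof}
Let $p=\E(\xi^2+\eta^2)^{1/2}$. By (\ref{shape}), $\beta\,\E|\xi|=\varphi-p+o(\varphi)$, uniformly in time. By (\ref{ito}) and (\ref{cone}),
\[
p'\le\tfrac12\kappa^2q\,\E|\xi|+CRn\le C_3\kappa(\varphi-p)+o(\kappa)\,\varphi .
\]
Thus $\varrho=p/\varphi$ satisfies $\varrho\le2$ and $\varrho'\le C_3\kappa-(C_3\kappa+\Lambda)\varrho+o(\kappa)$. From time $t_0+\kappa^{-1/2}$ on, therefore,
\[
\varrho\le\frac{C_3\kappa}{C_3\kappa+\Lambda}+o(1)\le1-c,\qquad\text{and so}\qquad\kappa\,\E|\xi|\ge c\,\varphi .
\]

Next fix $k\in\mathcal H\cap\Dom(A^*)$ and put $\theta=\ip kX$. With $r_0=\kappa^{-2}$, consider the norm
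\[
\Psi(\xi,\theta)=\int_{r_0}^1N_r\,\frac{dr}r,\qquad N_r=(\xi^2+r^2\theta^2)^{1/2}.
\]
It satisfies $|\Psi_\xi|\le2\log\kappa$ and $|\Psi_\theta|\le1$. From $\Delta N_r=r^2N_1^2/N_r^3$ we compute
\[
\xi^2\Delta\Psi=\frac{(1-r_0^2)\,\xi^2N_1}{N_{r_0}(N_1+N_{r_0})}\ge\frac{\xi^2}{4N_{r_0}}\ge\frac{|\xi|-r_0|\theta|}4 .
\]
So from time $t_0+\kappa^{-1/2}$ on, (\ref{ito}) and (\ref{cone}) give
\[
\frac d{dt}\E\,\Psi(\xi,\theta)\ge\frac{\kappa^2q}8\,\E|\xi|-C_k\,n\log\kappa\ge c\,\kappa\varphi .
\]
Here $C_k$ and the threshold for $\kappa$ depend on $k$, but $c$ does not. Integrate over $[t-1/\kappa,t]$, on which $\varphi\asymp\varphi(t)$. Since $\Psi\le2|\xi|\log\kappa+|\theta|$ and $\E|\xi|\le C\varphi/\kappa$, we get $\E|\theta(t)|\ge c_0\,\varphi(t)$ with $c_0>0$ independent of $k$.

Finally, write $h=\alpha_1\sigma_0+\alpha_2k_0$ with $k_0\in\mathcal H$ and $\alpha_2>0$. Then, at time $t$,
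\[
\E|\ip{h_\kappa}{X}|\ge\alpha_2c_0\,\varphi-|\alpha_1|\,\E|\xi|-\big(\alpha_2|k-k_0|+|h_\kappa-h|\big)\,n .
\]
As $n\le C\varphi$, it suffices to choose $k$ close to $k_0$ and then $\kappa$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By (\ref{up}), Lemma~\ref{upper} applies with $\Pi(t)=C\kappa e^{(\Lambda+CR)t}$. Since $\Lambda\asymp\kappa$, it gives
\[
\sup_u\E|x^u(t)|\le C\kappa\,e^{(\Lambda+CR)t},\qquad\Gamma(\kappa)\le C\,e^{(\Lambda+CR)T}.
\]
Recall that $R=o(\kappa)$ in (a) and that $R$ is constant in (b) and (c). By (\ref{Lam}), all the upper bounds follow.

For the lower bounds, take $X$ from Lemma~\ref{lower} with $\bar u\equiv v_0=u_0$ and $t_1=\kappa^{-2}$. This is allowed because (iii) and (iv) imply $\ip{\sigma_0}{x_0}\ne0$. By (\ref{start}), $0<n(t_1)\le C$ and $\varphi(t_1)\ge c\kappa$. So (\ref{cone}) and Lemma~\ref{dir} apply, and
\[
\varphi(t)\ge c\,\kappa\,e^{(\Lambda-CR)t}\qquad(t_1\le t\le T).
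\]

(a) Take $\tau<T$ and $v_1,v_2$ as in (\ref{nd}), and put $h=y_{v_1}(\tau)-y_{v_2}(\tau)\ne0$. Whether or not $h\in\R\sigma_0$, Lemma~\ref{dir} gives $\E|\ip h{X(T-\tau)}|\ge c_h\varphi(T-\tau)/\kappa$. By (\ref{switch}),
\[
\liminf_{\kappa\to\infty}\kappa^{-1}\log\Gamma(\kappa)\ge(T-\tau)\sqrt{D/\pi},
\]
and $\tau$ can be taken arbitrarily small.

(b) Apply Lemma~\ref{dir} with $h_\kappa=\zeta$, and use $\E|X(t)|\le2\E|x^{u_0}(t)|$.

(c) Take $\tau=1/\kappa$. The vectors $h_\kappa=\kappa(y_{v_1}(\tau)-y_{v_2}(\tau))$ converge to the vector in (\ref{trans}). By (\ref{switch}) and Lemma~\ref{dir},
\[
\Gamma(\kappa)\ge\frac c\kappa\,\varphi(T-1/\kappa)-C\ge c\,e^{\Lambda T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{other}]
(a) Here $y_v=y$ for all $v$. It\^o's formula for $\ip{y(T-t)}{x^u(t)}$ gives
\[
J(u)=\ip{y(T)}{x_0}+\E\int_0^T\ip{y(T-t)}{b(u(t))}\,dt .
\]
This is an average of the costs of the deterministic controls $u(\cdot,\omega)$, so $\Gamma=0$.

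(b) Let $P$ be the projection onto $\R\sigma_0$, and put $m=\E|PX|$ for a homogeneous solution $X$. In Lemma~\ref{basic}, $PY$ equals $PX(t_0)$ times a positive exponential martingale, so $\E|PY|$ is constant. By (\ref{step}), over a time step of length at most $\kappa^{-2}$ the quantity $m+\sqrt\eps\,n$ grows by a factor of at most $1+C\sqrt\eps$. Thus Lemma~\ref{upper} applies with $\Pi\equiv C\kappa\exp(C\sqrt\eps\,\kappa^2)$, which proves the first claim.

If $\sigma_0$ is an eigenvector of $A^*$, then (\ref{ito}) with $d=1$ gives $m'\le Cm$. By (\ref{nprime}) we may then take $\Pi\equiv C\kappa^2$, which proves the second claim.

(c) The upper bound follows from (\ref{ms}) and Lemma~\ref{upper}.

For the lower bound, fix $\tau<T$ with $h=y_{v_1}(\tau)-y_{v_2}(\tau)\ne0$. Take $v_0$ as in (iii), and take $v_0'$ such that $\sigma(v_0)$ and $\sigma(v_0')$ span a plane $E$. Let $P$ be the projection onto $E$. Choose $t_1\in[\kappa^{-2},2\kappa^{-2}]$ so that $T-\tau$ is one of the times $t_j=t_1+(j-1)\kappa^{-2}$. Let $\bar u=v_0$ on $[0,t_1]$ and on the first half of each interval $(t_j,t_{j+1}]$, and let $\bar u=v_0'$ on the second halves. Take $X$ from Lemma~\ref{lower}, and put $m_j=\E|PX(t_j)|$ and $n_j=n(t_j)$. Let $\eps$ be the larger of the numbers that Lemma~\ref{basic} gives for $E$ and for $E+\R h$.

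Start the driftless process $Y$ from $X(t_j)$ at time $t_j$. Then
\[
Y(t_{j+1})=X(t_j)+\mathcal M_jPX(t_j),
\]
where $\mathcal M_j:E\to K$ is a centred random linear map, independent of the past at time $t_j$. By Brownian scaling, its law depends on neither $j$ nor $\kappa$.

For nonzero $z\in E$ and nonzero $k\in K$, the variable $\ip k{\mathcal M_jz}$ has positive variance. Otherwise, by the It\^o isometry, the driftless solution started at $z$ would have zero noise coefficient. It would then be constant, and $z$ would be orthogonal to both $\sigma(v_0)$ and $\sigma(v_0')$. We use this with $k=h$, and with $k\in E$ orthogonal to $z$. The second choice makes Jensen's inequality $\E|z+P\mathcal M_jz|\ge|z|$ strict. By compactness there is $c_1>0$ with
\[
\E|\ip h{\mathcal M_jz}|\ge c_1|z|,\qquad\E|z+P\mathcal M_jz|\ge(1+2c_1)|z|\qquad(z\in E).
\]

By (\ref{step}), $m_{j+1}\ge(1+2c_1)m_j-\eps n_j$ and $n_{j+1}\le(1+C\eps)n_j+Cm_j$. Hence
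\[
m_{j+1}-\sqrt\eps\,n_{j+1}\ge(1+c_1)(m_j-\sqrt\eps\,n_j).
\]
Together with (\ref{start}), this gives $m_j\ge c(1+c_1)^j$ and $\sqrt\eps\,n_j\le m_j$. Since $Y$ is a martingale, $\E|\ip h{Y(t_{j+1})-Y(t_j)}|\le2\E|\ip h{Y(t_{j+1})}|$. Therefore
\[
\E|\ip h{X(t_{j+1})}|\ge\tfrac12c_1m_j-|h|\,\eps\,n_j\ge c\,m_j .
\]
Take $t_{j+1}=T-\tau$, so that $j\asymp\kappa^2$, and apply (\ref{switch}).
\end{proof}

\begin{rem}
The control used for Theorem~\ref{main}(c) is a single spike variation of the constant control $u_0$, on the last interval of length $1/\kappa$. So under those hypotheses one spike captures a fixed fraction of the optimal gain. In terms of the Hamiltonian $H$ of \cite{AlH}, the vector in (\ref{trans}) is the gradient in $x$ of $H(T,x,v_2,G,0)-H(T,x,v_1,G,0)$.
\end{rem}

\begin{rem}\label{second}
Under (i)--(iv), $\log\E|x^{u_0}(t)|^2\asymp\kappa^2$ for each fixed $t\in(0,T]$, with constants depending on $t$. The upper bound is the mean-square estimate. For the lower bound, take $X$ as in the proof of Theorem~\ref{main}. It\^o's formula gives
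\[
(\E\xi^2)'\ge\kappa^2q\,\E\xi^2-C\,\E|X|^2,\qquad(\E|X|^2)'\le C\,\E|X|^2+C\kappa^2\,\E\xi^2 .
\]
So $\E\xi^2-\kappa^{-1}\E|X|^2$, which is at least $c$ at time $t_1$, grows at an exponential rate of at least $\kappa^2q/2$.
\end{rem}

\end{document}
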